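# TWO MODELS IN THE WEIGHTED DATA-SELECTION GAP: $F_2(d,n)=1+(3d-2n)_+/(3d)$ FOR $5n\ge 7d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least-squares model trained on $n$ optimally chosen and weighted points of a dataset in $\mathbb R^d\times\mathbb R$ has worst-case risk ratio $1+(2d-n)/d$ when $3d/2\le n\le 2d$. The known proofs of this law stop at $2n=3d$. We ask what happens when $m$ models are trained, each on its own $n\ge d$ points, and then averaged. The resulting ratio $F_m(d,n)$, defined through an infimum over selections, equals $1$ if and only if $n\ge d+d/m$. Thus $2n=3d$ is exactly the budget at which two models suffice. Below that budget we prove $F_2(d,n)=1+(3d-2n)/(3d)$ for $7d/5\le n\le 3d/2$; for example, $F_2(5,7)=16/15$. The threshold is derived from Dobbins's theorem on polytope skeleta. The exact value rests on a rigidity theorem for gradient configurations whose positive circuits have at most three elements. Some restriction on $n$ is needed, since the formula fails at $(10,11)$. Finally, for full-rank data and strictly convex selections, $(2d-n)/d$ has an exact meaning at every budget $d<n<2d$. It is the infimum of the fractions $m/M$ for which $M$ models can be trained so that any $m$ of them, combined with scalar coefficients fixed in advance, give the optimum to arbitrary accuracy.

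## 1. Introduction

1.1. **Averaging weighted selections.** Let $D=\{(x_i,y_i)\}_{i=1}^N$ be a finite multiset in $\mathbb R^d\times\mathbb R$. Put $\ell_i(w)=(\langle w,x_i\rangle-y_i)^2$, $L_D=\frac1N\sum_i\ell_i$ and $L_D^*=\min L_D$. A *selection with budget* $n$ assigns positive weights to at most $n$ points of $D$. Its *output* is the minimiser of the weighted loss that has least Euclidean norm. Let $R_n(D)$ be the closure of the set of outputs, and define

$$F_m(d,n)=\sup_D\ \frac{\inf\big\{L_D\big(\tfrac{w_1+\dots+w_m}{m}\big): w_1,\dots,w_m\in R_n(D)\big\}}{L_D^*},\tag{1}$$

with $0/0=1$. Passing to the closure does not change the infimum. The selector sees $D$ and chooses the $m$ selections jointly, and they may overlap. The budget limits each training run, and the runs are combined only by averaging their predictions. Throughout, $k=n-d$.

1.2. **What is known, and the question.** The case $m=1$ is the ratio $F_w$ of Hanneke, Moran, Shlimovich and Yehudayoff [2]. They showed that it is infinite for $n<d$, equal to $d+1$ at $n=d$ and equal to $1$ for $n\ge2d$, and they posed the remaining window as an open problem [3]. Zhang [4] gave a lower bound throughout the window, conjectured that it is exact, and settled $n=2d-1$ and the cells with $d\le4$. The paper [1] proves

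$$F_1(d,n)=1+\frac{2d-n}{d}\qquad(3d/2\le n\le 2d).\tag{2}$$

Liu and Wang [5] also prove (2), together with $F_1(5,6)=11/5$.

For $m\ge2$ we know of results only at $n=d$. Averaging independent volume-sampled fits gives $F_m(d,d)\le1+d/m$ [6]. For estimating a scalar mean by an average of $m$ data values, the exact ratio is $2m/(2m-1)$ [2, Theorem 1]. Neither result gives ratio $1$ with finitely many models.

In [1] the line $2n=3d$ appears as the limit of a recursion on positive circuits, and Zhang's conjecture predicts no change in $F_1$ there. This suggests two questions. Does that line mark anything in the selection problem itself? And how much of the loss in (2) can be removed by training more than once?

1.3. **Results.**

**Theorem 1** (Theorem A). *Let $m,d\ge1$ and $n=d+k$ with $k\ge0$. Then $F_m(d,n)=1$ if and only if $mk\ge d$. If $1\le k<d/m$, then*

$$1+\frac{d-mk}{(2m-1)d}\ \le\ F_m(d,n)\ \le\ \frac1m\Big\lceil\frac dk\Big\rceil .$$

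One model needs $d$ points beyond interpolation. Theorem 1 says that these $d$ extra points can be divided evenly among any number of models, and that no fewer will do. At $n=3d/2$ one model has ratio $3/2$ and two have ratio $1$. Our main result is the exact value for two models just below this budget.

**Theorem 2** (Theorem B). *For every $d\ge1$ and every $n$ with $7d/5\le n\le3d/2$,*

$$F_2(d,n)=1+\frac{3d-2n}{3d}.$$

The first cell with a value above $1$ is $F_2(5,7)=16/15$. A single model has ratio at least $8/5$ there [4].

The third result concerns ensembles from which members may be lost. An *$(M,m)$-rule* is a list of real numbers $\gamma_{A,t}$, indexed by the $m$-element sets $A\subseteq\{1,\dots,M\}$ and by $t\in A$. Let $R_n^\circ(D)$ be the closure of the outputs of the strictly convex selections with budget $n$. The rule *recovers at* $(d,n)$ if every dataset whose features span $\mathbb R^d$, with optimum $w^*$, admits $w_1,\dots,w_M\in R_n^\circ(D)$ such that

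$$\sum_{t\in A}\gamma_{A,t}\,w_t=w^*\qquad\text{for every }A.$$

**Theorem 3** (Theorem C). *Let $d<n<2d$ and $1\le m\le M$. If an $(M,m)$-rule recovers at $(d,n)$, then*

$$\frac{m-1}{M}\ \ge\ \frac{2d-n}{d}.\tag{3}$$

*If $M$ is prime and $m$ is odd, (3) is also sufficient for such a rule to exist. Hence the infimum of $m/M$ over all rules that recover at $(d,n)$ is $(2d-n)/d$.*

Three remarks delimit these statements.

*Recovery is meant in the limit.* As in [1, 2], the ratio is an infimum, and some of our weights tend to infinity. We do not claim that finite weights attain it.

*The range of Theorem 2.* Its formula is false at $(10,11)$ by Proposition 10, but we do not claim that $7d/5$ is optimal. Our induction step works down to $n=4d/3$. The constant $7/5$ comes from the bound of five vertices in Proposition 15. For $m\ge3$ we do not determine the value below the threshold.

*Where topology enters.* Once Lemmas 7 and 8 show that a $k$-dimensional face costs $k$ extra points, the upper bounds in Theorem 1 follow quickly from a theorem of Dobbins. Theorem 3 needs an extension of that theorem, proved in Section 7. The proof of Theorem 2 uses no topology.

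1.4. **Related work.** Dobbins [7] proved that every point of an $mk$-dimensional polytope is the barycentre of $m$ points in its $k$-skeleton, following special cases in [8]. Section 7 adapts the proof by Blagojević, Frick and Ziegler [9]. Fourier conditions were imposed on Tverberg partitions by Simon [10]. The count behind (3) parallels the lower bound for gradient coding [11], where cyclic codes also give optimal constructions [12].

Configurations with short positive circuits are studied in combinatorial geometry through Boltyanski's invariant $\operatorname{md}$ [13], and in dimension five they form one case of the proof in [5]. We use no classification of them. The exchange argument of Section 5 resembles those used to pack three-vertex paths in graphs [14].

## 2. Preliminaries

2.1. **Systems.** Write $\operatorname{pos}S$ for the cone generated by a finite set $S$ of vectors. A *positive circuit* is a minimal linearly dependent set whose relation can be taken with all coefficients positive. We use three classical facts; see [15].

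* **(P1)** $\operatorname{pos}S=\operatorname{span}S$ if and only if $S$ carries a vanishing relation with all coefficients positive.
* **(P2)** Every nonzero vector of $\operatorname{pos}S$ is a strictly positive combination of linearly independent members of $S$.
* **(P3)** A positively spanning set of an $f$-dimensional space contains one with at most $2f$ members.

**Definition 4.** A *system* on a finite-dimensional real vector space $W$ is a finite spanning set $V\subset W^*\setminus\{0\}$, whose members we call *points*, with masses $s_v>0$ such that $\sum_v s_vv=0$. Its *energy*, *norm* and *polytope* are

$$E=\sum_vs_v,\qquad\|q\|^2=\sum_vs_v\,v(q)^2,\qquad K=\{q\in W: v(q)\le1\text{ for all }v\in V\}.$$

By (P1), $V$ positively spans $W^*$, so $K$ is bounded, and $0$ is in its interior. By (P2) applied to $-v$, every point $v$ lies in a positive circuit.

To *restrict* a system to a subspace, restrict its points, discard those that become zero, and merge those that become equal, adding their masses. The result is a system. It has the same norm on that subspace and no larger energy.

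**Lemma 5** (the Bhatia–Davis inequality [16]). *If $\theta>0$ and both $q$ and $-\theta q$ lie in $K$, then $\|q\|^2\le E/\theta$.*

*Proof.* Every $v(q)$ lies in $[-1/\theta,1]$, and $\sum_v s_vv(q)=0$. Hence
$$0\le\sum_vs_v\big(1-v(q)\big)\big(v(q)+1/\theta\big)=E/\theta-\|q\|^2.\qquad\square$$

2.2. **Certificates.** A point $v$ is *tight* at $q$ if $v(q)=1$.

**Definition 6.** A set $S\subseteq V$ *certifies* $q\in W$ if $v(q)\le1$ for all $v\in S$ and

$$\operatorname{pos}\big(S\cup\{-v: v\in S\text{ is tight at }q\}\big)=W^*.\tag{4}$$

Its *surplus* is $|S|-\dim W$. Let $\sigma(q)$ be the least surplus of a certificate of $q$, or $\infty$ if there is none.

The next lemma transfers everything to datasets. Its coordinates and its penalty limit come from [4] and [1, Proposition 13]; a special case appears in [5].

**Lemma 7.** *For every dataset $D$ in $\mathbb R^d\times\mathbb R$ there are a minimiser $w^*$ of $L_D$, a subspace $W\subseteq\mathbb R^d$ and a system on $W$ with $E\le1$ such that, for $q\in W$:*

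1. *$L_D(w^*+q)=(1+\|q\|^2)\,L_D^*$.*
2. *If $\sigma(q)\le k$, then $w^*+q\in R_{d+k}(D)$. If moreover the features span $\mathbb R^d$, then $w^*+q\in R^\circ_{d+k}(D)$.*

*Proof.* Let $U$ be the span of the features. The case $U=0$ is trivial, so assume $U\ne0$. Let $w^*$ be the minimiser in $U$, and put $r_i=y_i-\langle w^*,x_i\rangle$. Let $W$ be the orthogonal complement in $U$ of the features with $r_i=0$.

For $r_i\ne0$ take the functional $v_i=\langle x_i,\cdot\rangle/r_i$ on $W$, with mass $r_i^2/\sum_jr_j^2$. Discard zero functionals and merge equal ones. These functionals span $W^*$, since a vector killed by all of them is orthogonal to every feature. The normal equation $\sum r_ix_i=0$ shows that they form a system, and it also gives assertion 1. If $L_D^*=0$, then $W=0$ and the system is empty.

Let $S$ certify $q$ with surplus at most $k$, and put $w=w^*+q$. Select one data point for each member of $S$. Add $\dim U-\dim W$ zero-residual points with independent features. This makes at most $d+k$ points, and their features span $U$.

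Let $h$ be the sum of the losses of the added points and of the tight members of $S$. Let $W_0\subseteq W$ be the common kernel of those tight members. Then the zero set of $h$ in $U$ is $w+W_0$. By (4), the other members of $S$ positively span $W_0^*$. By (P1) they satisfy $\sum\lambda_iv_i=0$ on $W_0$ for some $\lambda_i>0$. Summing over these members, put

$$f=\sum_i\frac{\lambda_i}{r_i^2\,(1-v_i(q))}\,\ell_i .$$

Since $\ell_i(w^*+u)=r_i^2(1-v_i(u))^2$ for $u\in W$, the derivative of $f$ at $w$ along $W_0$ is $-2\sum\lambda_iv_i=0$. So $w$ is the unique minimiser of $f$ on $w+W_0$.

For $\Lambda\ge1$, the output $w_\Lambda\in U$ of the objective $f+\Lambda h$ satisfies $f(w_\Lambda)+\Lambda h(w_\Lambda)\le f(w)$. As $f+h$ is coercive on $U$, these outputs are bounded. Every limit point as $\Lambda\to\infty$ has $h=0$ and $f\le f(w)$, and therefore equals $w$. When $U=\mathbb R^d$, all these objectives are strictly convex. $\square$

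**Lemma 8.** (a) *If $q$ lies in a face of $K$ of dimension $f$, then $\sigma(q)\le f$.*

(b) *Let $C$ be a positive circuit with common kernel $W'$. If $q\in W'$ has a certificate of surplus $b$ in the system restricted to $W'$, then $\sigma(q)\le b+1$.*

*Proof.* (a) We may assume that the face is the smallest one containing $q$. Its direction space $W_0$ is then the common kernel of the points tight at $q$. Take $\dim W-f$ independent tight points. By (P3), add at most $2f$ points that positively span $W_0^*$. The cone in (4) contains the annihilator of $W_0$ and maps onto $W_0^*$, so it is all of $W^*$.

(b) This is the circuit interface of [1, Proposition 11]. Lift the certificate to $V$ and add $C$. The members of $C$ vanish at $q$, and they positively span the annihilator of $W'$, which has dimension $|C|-1$. $\square$

## 3. The lower bound

The witness places the scalar example of [2, Theorem 1] on every coordinate axis.

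**Proposition 9.** *If $0\le mk\le d$, then $F_m(d,d+k)\ge1+\dfrac{d-mk}{(2m-1)d}$.*

*Proof.* Put $c=m(2m+d)$. For each $j\le d$, let $D$ contain $2m-1$ copies of $(e_j,c-1)$ and one copy of $(e_j,c+2m-1)$. Then

$$L_D(w)=2m-1+\frac1d\sum_j(w_j-c)^2 .$$

Coordinate $j$ of an output is $0$ if no point on axis $j$ is selected. It is one of the two labels if exactly one point is selected, and it lies between them otherwise. Let $\bar w$ be the average of $m$ outputs. It suffices to show that $\sum_j(\bar w_j-c)^2\ge d-mk$.

If some selection misses an axis $j$, then $\bar w_j\le\frac{m-1}{m}(c+2m-1)\le c-d$, which is enough.

Otherwise each selection has two or more points on at most $k$ axes. So on at least $d-mk$ axes every output equals a label. On such an axis $\bar w_j=c-1+2b$, where $b$ counts the outputs equal to the larger label. Hence $|\bar w_j-c|\ge1$. $\square$

Near the bottom of the window, the simplex blocks of [4] are worse than the axes.

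**Proposition 10.** *For every $r\ge1$, $F_2(2r,2r+1)\ge1+\dfrac{(r-1)^2}{8(r+1)}$. In particular $F_2(10,11)\ge4/3$, whereas the formula of Theorem 2 would give $19/15$.*

*Proof.* In each of two orthogonal copies of $\mathbb R^r$ take the features $e_1,\dots,e_r,-\sum_le_l$. Give the feature $x$ the label $\langle w^*,x\rangle+1$. Then $w^*$ is optimal and $L_D^*=1$. Choose $w^*=c\omega$, where $\omega$ lies in no proper subspace spanned by features.

For every predictor, the residuals in a block sum to $r+1$. If the whole block is selected, stationarity makes them inversely proportional to the weights, hence positive. If only part of the block is selected, that part is interpolated. So every output has the form $c\,\Pi\omega+O(1)$, uniformly in $c$ and in the weights, where $\Pi$ is the orthogonal projection onto the span of the selected features. For two outputs with average $\bar w$,

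$$\langle\omega,w^*-\bar w\rangle=\frac c2\Big(|(I-\Pi_1)\omega|^2+|(I-\Pi_2)\omega|^2\Big)+O(1).$$

For large $c$ we may therefore assume that both selections have full rank.

The first selection then has exactly $r$ points in some block, so its residual at the omitted point is $r+1$. The second has a nonnegative residual there. At that point the prediction of $\bar w$ differs from that of $w^*$ by at least $(r-1)/2$. Since $N=2(r+1)$, the claim follows. $\square$

## 4. Theorem A

**Theorem 11** (Dobbins [7]; in this form, [9, Theorem 2.1]). *Let $K$ be a polytope, and let $M,k\ge1$ be integers with $Mk\ge\dim K$. Then every point of $K$ is the barycentre of $M$ points lying in faces of dimension at most $k$.*

*Proof of Theorem 1.* Proposition 9 gives the lower bound and shows that $F_m>1$ when $mk<d$. For the upper bounds, fix a dataset and take the system of Lemma 7.

If $mk\ge d$, Theorem 11 gives points $q_1,\dots,q_m$ with sum $0$ in faces of $K$ of dimension at most $k$. By Lemmas 8(a) and 7, each $w^*+q_t$ lies in $R_n(D)$. Their average is $w^*$.

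If $1\le k<d/m$, apply Theorem 11 with $M=\lceil d/k\rceil>m$. Let $\bar q\in K$ be the average of the first $m$ points. The average of the others is $-\frac{m}{M-m}\bar q$, and it also lies in $K$. Lemma 5 gives $1+\|\bar q\|^2\le M/m$. $\square$

## 5. Rigidity for short circuits

For one model, the argument of [1] can afford to contract every circuit with three or more elements, and what remains is a union of independent lines. For two models below $2n=3d$, contracting a three-element circuit is too expensive, because both models pay for it. We therefore have to understand systems in which such circuits remain and overlap.

*Throughout this section, every positive circuit of the system has at most three points.*

**Definition 12.** A *covering graph* has a linearly independent vertex set $I\subseteq V$, and each vertex meets at least one edge or loop. Each edge $ab$ comes with a *witness* $v\in V$ such that $\{a,b,v\}$ is a positive circuit. Each loop at $a$ comes with a witness $v$ such that $\{a,v\}$ is a positive circuit. There are no repeated edges or loops.

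By (P1), the vertices and witnesses positively span $\operatorname{span}I$. They are all distinct, as their coordinates in the basis $I$ show.

If a vertex meets only one edge or loop, we may *swap* it with the witness of that edge or loop. This gives a covering graph with the same shape and the same span.

**Lemma 13.** *There is a covering graph on a basis of $W^*$ in which every component is a single loop or a star.*

*Proof.* Choose a covering graph with as many vertices as possible, the empty graph being allowed. Subject to that, choose it with as few edges and loops as possible. Then every edge or loop has a vertex that meets nothing else. So the components are loops and stars, and any given witness can be made a vertex by a swap.

Suppose that $P=\operatorname{span}I$ is a proper subspace of $W^*$, and take a positive circuit $C\not\subset P$. If $\operatorname{span}C\cap P=0$, we can add $C$ as a new loop or edge, contrary to maximality.

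Otherwise $|C|=3$ and the image of $C$ spans a line in $W^*/P$. The relation of $C$ then gives $x,y\in C\setminus P$ and $\mu>0$ with $x+\mu y\in P$. This vector is nonzero, since $x$ and $y$ are independent. By (P2), $-(x+\mu y)$ is a strictly positive combination of independent points $a_1,\dots,a_l$, each a vertex or a witness.

The points $x,a_1,\dots,a_l$ are independent, so $\{x,y,a_1,\dots,a_l\}$ is a positive circuit. Hence $l=1$. Make $a_1$ a vertex, and add the vertex $x$ and the edge $xa_1$ with witness $y$. This again contradicts maximality. $\square$

**Definition 14.** A *chain* is a marked path with at least three vertices, together with any number of *pendant* vertices, each joined to a single interior vertex of the path. The interior vertices of the path are its *joints*. A *frame* is a covering graph on a basis of $W^*$ whose components are single loops, single edges and chains. The *blocks* of a frame are the following disjoint sets:

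* a *triangle* consists of the two vertices and the witness of a single-edge component;
* a *line* consists of a loop vertex or a pendant vertex, with the witness of its loop or edge;
* an *end* consists of an endpoint of a marked path, with the witness of its edge.

Triangles and lines are called *free*. For a block $X$, let $W_X\subseteq W$ be the common kernel of the vertices outside $X$.

A star with at least two edges can be marked as a chain, so frames exist by Lemma 13.

The space $W_X$ has dimension $2$ for a triangle and $1$ otherwise, and $X$ positively spans $W_X^*$. The common kernel of the joints is $\bigoplus_XW_X$. The only edge or loop that meets a vertex of $X$ has its witness in $X$. Therefore

$$\text{every vertex or witness outside }X\text{ vanishes on }W_X.\tag{5}$$

The risk also depends on the points of $V$ outside the frame. The next proposition controls all of them.

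**Proposition 15** (rigidity). *There is a frame with the following two properties.*

1. *Every marked path has at most five vertices.*
2. *If $X$ is a free block and $Y$ is any other block, no point of $V$ is nonzero on both $W_X$ and $W_Y$.*

*Proof.* Choose a frame that lexicographically maximises the triple

$$(\text{number of chains},\ \ \text{number of vertices on marked paths},\ \ \text{number of triangles}).$$

Suppose that a marked path $p_1\cdots p_l$ has $l\ge6$. Delete the edge $p_3p_4$, and mark the paths $p_1p_2p_3$ and $p_4\cdots p_l$. If $p_3$ carries pendant vertices, extend its path by one of them, so that $p_3$ remains a joint. Do the same at $p_4$. The result is a frame with one more chain. This proves property 1.

Now suppose that $v\in V$ violates property 2. By (P2), $-v$ is a strictly positive combination of independent vertices and witnesses. Together with $v$ they form a positive circuit, so there are at most two of them. By (5), one is a point $a\in X$ and the other is a point $b\in Y$. After swaps inside $X$ and $Y$, we may assume that $a$ and $b$ are vertices.

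For each of $X$ and $Y$ that is a line, delete the loop or edge at its vertex. This changes no marked path. Then add the edge $ab$ with witness $v$. There are three cases.

* *$Y$ is an end.* Extend its marked path from $b$ through the one or two vertices of $X$. The number of chains is unchanged, and the second entry of the triple increases.
* *$Y$ is free, and at least one of $X,Y$ is a triangle.* The new component is a path with three or four vertices. Marking it increases the number of chains.
* *$X$ and $Y$ are both lines.* The new component is a single edge. The first two entries are unchanged, and the third increases.

Each case produces a frame with a larger triple, a contradiction. $\square$

Ends may still interact with one another. This will do no harm, because the average of our two models will be exact on every end.

## 6. Theorem B

6.1. **Free blocks.** In dimensions one and two there is an exact pair of models, and a pair that uses one point fewer at a controlled cost.

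**Lemma 16.** *Consider a system of energy $E$ on $W$. Suppose that either $\dim W=1$, or $\dim W=2$ and there is a positive circuit with three points. Then there are pairs $q_1,q_2\in W$ obeying the following upper bounds.*

| $\dim W$ | pair | $\sigma(q_1)$ | $\sigma(q_2)$ | $\lVert(q_1+q_2)/2\rVert^2$ |
|---|---|---|---|---|
| 1 | exact | 0 | 1 | 0 |
| 1 | reduced | 0 | 0 | $E/3$ |
| 2 | exact | 1 | 1 | 0 |
| 2 | reduced | 0 | 1 | $E/8$ |

*Proof.* In dimension one, write the endpoints of $K$ as $u$ and $-\theta u$ with $\theta\ge1$. By Lemma 8(a), the endpoints have $\sigma=0$, and every point of $K$ has $\sigma\le1$. So $(u,-u)$ is an exact pair.

Lemma 5 gives $\|u\|^2\le E/\theta$. If $\theta\ge3$, take $(u,u)$ as the reduced pair. If $\theta\le3$, take $(u,-\theta u)$, whose midpoint has squared norm at most $E(\theta-1)^2/(4\theta)\le E/3$.

In dimension two, the circuit certifies every point of $K$ with surplus $1$. So $(0,0)$ is an exact pair. By Carathéodory's theorem, $0$ is a convex combination of at most three vertices of $K$. One of them, say $u$, has a coefficient $\alpha\in[1/3,1)$. Then $-\frac{\alpha}{1-\alpha}u\in K$, and hence $-u/2\in K$. Lemma 5 gives $\|u\|^2\le2E$. The pair $(u,-u/2)$ has midpoint $u/4$, of squared norm at most $E/8$. $\square$

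6.2. **Assembly.** A chain saves one point at no cost in risk. The two models take its edges in turn, so that both control every joint.

Assume again that all positive circuits have at most three points, and fix a frame as in Proposition 15. For a free block $X$, let $E_X$ be the energy of the system restricted to $W_X$. By property 2, the spaces $W_X$ of the free blocks are mutually orthogonal for the norm of the system, and

$$\sum_{X\text{ free}}E_X\le E.\tag{6}$$

**Proposition 17.** *Suppose that the frame has $t$ chains, and let $Z$ be any set of free blocks. Then there are $q_1,q_2\in W$ with*

$$\sigma(q_1),\,\sigma(q_2)\le\Big\lceil\frac{\dim W-t-|Z|}{2}\Big\rceil,\qquad\Big\|\frac{q_1+q_2}{2}\Big\|^2\le\sum_{X\in Z}\frac{E_X}{3\dim W_X}.$$

*Proof.* For each model $i=1,2$ we choose a vector $q_{i,X}\in W_X$ for every block $X$, and we build a set $S_i\subseteq V$. We then put $q_i=\sum_Xq_{i,X}$.

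*Free blocks.* Apply Lemma 16 to the system restricted to $W_X$. Use the reduced pair if $X\in Z$ and the exact pair otherwise. Lift the two certificates to $V$, and put them into $S_1$ and $S_2$. The two bounds on the surpluses differ by at most one. Their sum is $\dim W_X-1$ if $X\in Z$, and $\dim W_X$ otherwise.

*Marked paths.* Take a marked path with $l$ vertices, and assign its edges alternately to the two models. For each edge assigned to model $i$, put its two vertices and its witness into $S_i$. Each model now holds a positive circuit through every joint of the path. Each end is contained in a circuit held by exactly one model.

For an end $X$, consider the interval $\{u\in W_X: a(u)\le1\text{ for both }a\in X\}$. Let $u_X$ be an endpoint nearest to $0$, so that $-u_X$ is also in the interval. The model that holds $X$ takes $q_{i,X}=-u_X$. The other model takes $u_X$, and adds to its set the member of $X$ that is tight there.

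A model with $h$ edges of this path leaves $l-2h$ of its vertices uncovered, and these are endpoints. So it uses $3h+(l-2h)=l+h$ points, a surplus of $h$ over the $l$ dimensions of the path. The two surpluses differ by at most one, and their sum is $l-1$.

*The set $S_i$ certifies $q_i$.* Each selected point is nonzero on at most one of the spaces $W_X$. For the points chosen for a free block this is property 2 of Proposition 15, and for the others it is (5). So the value of a selected point at $q_i$ is either $0$ or its value at the corresponding $q_{i,X}$. In particular that value is at most $1$, and tight points stay tight.

The cone in (4) contains the span $J$ of the joints, because each joint lies in a selected positive circuit. The quotient $W^*/J$ is $\bigoplus_XW_X^*$, and by construction the image of the cone contains each summand. So the cone is all of $W^*$.

*The count.* The dimension of $W$ is the number of vertices on marked paths plus the sum of $\dim W_X$ over the free blocks. So the surplus bounds above add up, over both models, to $\dim W-t-|Z|$. The roles of the two models can be exchanged independently on each free block and on each marked path. We can therefore make the two totals differ by at most one.

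*The error.* The vectors $q_{1,X}$ and $q_{2,X}$ cancel unless $X\in Z$. The spaces $W_X$ with $X\in Z$ are orthogonal. Lemma 16 bounds their contributions by $E_X/3$ for a line and by $E_X/8\le E_X/6$ for a triangle. $\square$

6.3. **The induction.** We now drop the assumption on circuits.

**Theorem 18.** *Let $0\le\delta\le1/5$. For every system on $W$ with $E\le1$ and every integer $k\ge\frac{1-\delta}{2}\dim W$, there are $q_1,q_2\in W$ with*

$$\sigma(q_1),\,\sigma(q_2)\le k,\qquad\Big\|\frac{q_1+q_2}{2}\Big\|^2\le\frac\delta3 .$$

*Proof.* We use induction on $e=\dim W$. The case $e=0$ is trivial.

Suppose first that some positive circuit has at least four points. Its common kernel $W'$ has dimension at most $e-3$. Since $3(1-\delta)/2\ge1$, we have $k-1\ge\frac{1-\delta}{2}\dim W'$. Apply the induction hypothesis on $W'$ with $k-1$, and lift both certificates by Lemma 8(b).

Otherwise take the frame of Proposition 15, with $t$ chains. The marked paths have at most $5t$ vertices, so the free blocks have total dimension at least $e-5t$. Put $p_X=\delta\dim W_X<1$ for each free block $X$. Then

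$$\sum_{X\text{ free}}p_X\ \ge\ \delta(e-5t)\ \ge\ \delta e-t\ \ge\ e-2k-t.$$

Choose $Z$ by systematic sampling, as follows. Lay half-open intervals of lengths $p_X$ end to end, and take $\xi$ uniformly from $[0,1)$. Let $Z$ consist of the blocks whose intervals meet $\xi+\mathbb Z$. Then $X\in Z$ with probability $p_X$, and always

$$|Z|\ge\Big\lfloor\sum_X p_X\Big\rfloor\ge e-2k-t.$$

So for every outcome, Proposition 17 gives a pair with $\sigma(q_1),\sigma(q_2)\le k$. By (6), the expectation of its error bound is

$$\sum_{X\text{ free}}p_X\,\frac{E_X}{3\dim W_X}=\frac\delta3\sum_{X\text{ free}}E_X\le\frac\delta3 .$$

Some outcome is at most this expectation. $\square$

*Proof of Theorem 2.* Put $k=n-d$ and $\delta=(3d-2n)/d$. The hypothesis says that $0\le\delta\le1/5$, and we have $k=(1-\delta)d/2$. Given a dataset, apply Theorem 18 to the system of Lemma 7, whose dimension is at most $d$. By Lemma 7, the points $w^*+q_1$ and $w^*+q_2$ lie in $R_n(D)$, and their average has loss at most $(1+\delta/3)L_D^*$. The reverse inequality is Proposition 9 with $m=2$. $\square$

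## 7. Any $m$ models out of $M$

To survive the loss of members, we place the models on a trigonometric curve whose constant term is $w^*$. We use Dold's theorem [17]: there is no continuous equivariant map from an $r$-connected $\mathbb Z_M$-complex to a sphere of dimension $r$ on which $\mathbb Z_M$ acts freely.

**Proposition 19.** *Let $M$ be prime, and let $h\ge0$ be an integer with $2h<M$. Let $K$ be a polytope with $0$ in its interior in a space $W$ of dimension $e$, and let $k\ge(1-2h/M)e$ be an integer. Then there is a curve*

$$q(\theta)=\sum_{l=1}^{h}\big(a_l\cos l\theta+b_l\sin l\theta\big),\qquad a_l,b_l\in W,$$

*such that all $M$ points $q_t=q(2\pi t/M)$ lie in faces of $K$ of dimension at most $k$.*

For $2h=M-1$ this is Theorem 11 with a prime number of points. For $h=1$ it inscribes an affine image of the regular $M$-gon, with prescribed centre, in the $k$-skeleton.

*Proof.* If $k\ge e$, take $q=0$. Otherwise put $j=e-k\ge1$. The hypothesis reads $Mj\le2he$, so $h\ge1$ and $M\ge3$.

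Let $T$ be the space of curves of the stated form, which has dimension $2he$. A nonzero real trigonometric polynomial of degree at most $h$ has at most $2h$ zeros in a period. So the map $q\mapsto(q_t)_t$ is injective, and

$$Q=\{q\in T: q_t\in K\text{ for all }t\}$$

is a polytope of dimension $2he\ge M$ with $0$ in its interior.

Shifting $\theta$ by $2\pi/M$ defines an action of $\mathbb Z_M$ on $Q$. Since $\sum_tq_t=0$, its only fixed point is $0$. As $M$ is prime, the action is free on the boundary of $Q$. That boundary contains the $(M-1)$-skeleton $\Sigma$ of $Q$, which is invariant and $(M-2)$-connected.

Let $\phi_t(q)$ be the distance, in any fixed norm, from $q_t$ to the $k$-skeleton of $K$. Suppose that the numbers $\phi_t(q)$ are never all equal for $q\in\Sigma$. Subtracting their mean and normalising then gives an equivariant map from $\Sigma$ to the unit sphere of $\{z\in\mathbb R^M:\sum z_t=0\}$. This is a free $\mathbb Z_M$-sphere of dimension $M-2$, contrary to Dold's theorem. Hence there is a curve $q\in\Sigma$ for which all $\phi_t(q)$ are equal.

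Let $G_t$ be the smallest face of $K$ containing $q_t$. The smallest face of $Q$ containing $q$ has dimension at least $2he-\sum_t\operatorname{codim}G_t$, and at most $M-1$. Therefore

$$\sum_t\operatorname{codim}G_t\ \ge\ 2he-M+1\ >\ M(j-1).$$

So some $G_t$ has codimension at least $j$, which means that $\phi_t(q)=0$. Then all the distances vanish. $\square$

*Proof of Theorem 3. Necessity.* Given a rule, choose a rational $\lambda\in(0,1)$ different from all the finitely many sums $\sum_{t\in A'}\gamma_{A,t}$ with $A'\subseteq A$. On each axis $e_j$ place points with labels $0$ and $1$, a fraction $\lambda$ of them with label $1$. Then $w^*=(\lambda,\dots,\lambda)$.

A strictly convex selection meets every axis. So its output has at most $k$ coordinates outside $\{0,1\}$, and this property passes to the closure $R_n^\circ(D)$. If some coordinate lay in $\{0,1\}$ for all the models of an $m$-set $A$, the rule for $A$ could not return $\lambda$ there. Hence every coordinate lies outside $\{0,1\}$ in at least $M-m+1$ models. This gives $Mk\ge(M-m+1)d$, which is (3).

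*Sufficiency.* Write $m=2h+1$. A real trigonometric polynomial of degree at most $h$ is determined by its values at any $m$ of the nodes $2\pi t/M$. Let $\gamma_{A,t}$ be the coefficients that express its constant term through its values at the nodes in $A$. They depend only on $M$, $m$ and $A$.

Given a dataset of full rank, take the system of Lemma 7. By (3),

$$k\ge(1-2h/M)\,d\ge(1-2h/M)\dim W,$$

so Proposition 19 applies to its polytope. By Lemmas 8(a) and 7, the points $w_t=w^*+q_t$ lie in $R_n^\circ(D)$. They are the values at the nodes of a trigonometric curve of degree at most $h$ with constant term $w^*$. So the rule returns $w^*$ from every $A$.

*The infimum.* By (3), the infimum of $m/M$ is at least $(2d-n)/d$. For the reverse inequality, let $M$ run through large primes, and let $m$ be the least odd integer satisfying (3). Since $n>d$, we have $m\le M$ for large $M$, and $m/M\to(2d-n)/d$. $\square$

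## Acknowledgement of provenance

The selection model and the scalar constant $2m/(2m-1)$ are due to Hanneke, Moran, Shlimovich and Yehudayoff [2, 3]. The projective coordinates, the penalty limit and the simplex blocks are Zhang's [4], and the polytope $K$ is also used by Liu and Wang [5]. The plan of contracting circuits until a rigid configuration remains is that of [1], whose frontier prompted the question. Theorem 11 is Dobbins's [7], and the device of equalising distances in Proposition 19 is taken from [9]. The contributions of this paper are the question, the link between budgets and skeleta that yields Theorem 1, the rigidity and assembly arguments that yield Theorem 2, and the trigonometric extension that yields Theorem 3.

## References

[1] Korea Superintelligence Labs, *The upper half of the weighted data-selection gap: $F_w(d,n)=1+(2d-n)/d$ for $2n\ge3d$*, manuscript, 3 September 2026.

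[2] S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff, *Data Selection for ERMs*, `arXiv:2504.14572`.

[3] S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff, *Open Problem: Data Selection for Regression Tasks*, PMLR **291** (COLT 2025), 6225–6229.

[4] G. Zhang, *Exact Risk Ratios for Weighted Data Selection in Linear Regression*, `arXiv:2608.28007`, version dated 2 October 2026.

[5] Z. Liu and H. Wang, *Weighted Data Selection: Sharp Upper-Half and Five-Dimensional Laws*, `arXiv:2610.00101`.

[6] M. Dereziński and M. K. Warmuth, *Unbiased estimates for linear regression via volume sampling*, Advances in Neural Information Processing Systems **30** (2017).

[7] M. G. Dobbins, *A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces*, Invent. Math. **199** (2015), 287–292.

[8] L. Barba et al., *Weight balancing on boundaries and skeletons*, Proceedings of the 30th Symposium on Computational Geometry, 2014.

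[9] P. V. M. Blagojević, F. Frick and G. M. Ziegler, *Barycenters of polytope skeleta and counterexamples to the topological Tverberg conjecture, via constraints*, `arXiv:1510.07984`.

[10] S. Simon, *Average-value Tverberg partitions via finite Fourier analysis*, `arXiv:1501.04612`.

[11] R. Tandon, Q. Lei, A. G. Dimakis and N. Karampatziakis, *Gradient coding: avoiding stragglers in distributed learning*, ICML 2017.

[12] N. Raviv, I. Tamo, R. Tandon and A. G. Dimakis, *Gradient coding from cyclic MDS codes and expander graphs*, ICML 2018.

[13] V. Boltyanski, H. Martini and P. S. Soltan, *Excursions into Combinatorial Geometry*, Springer, 1997.

[14] E. Prieto and C. Sloper, *Looking at the stars*, Theoret. Comput. Sci. **351** (2006), 437–445.

[15] C. Davis, *Theory of positive linear dependence*, Amer. J. Math. **76** (1954), 733–746.

[16] R. Bhatia and C. Davis, *A better bound on the variance*, Amer. Math. Monthly **107** (2000), 353–357.

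[17] A. Dold, *Simple proofs of some Borsuk–Ulam results*, Contemp. Math. **19** (1983), 65–69.
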